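# How Many Oblivious Transfers Do Distributed Differentially-Private Protocols Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal, Khurana, Mironov, Pandey and Sahai [ICALP 2016] proved that a two-party $\epsilon$-differentially private protocol for XOR yields oblivious transfer (OT) if it is as accurate as a trusted curator. We ask how much OT such a protocol consumes. For semi-honest, computationally unbounded parties with access to ideal bit OT, we prove the following.

- Accuracy within $\delta$ of the optimum is attainable with $O(\epsilon+\log\log(1/\delta))$ calls. As $\delta\to0$, this is tight for every fixed rational $\epsilon>0$ and for almost every $\epsilon$.
- The optimum itself is attainable if and only if $e^\epsilon$ is algebraic. The least expected number of calls is then $\Theta(\epsilon+\log(d+\log H))$, where $d$ and $H$ are the degree and height of $e^\epsilon$.
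- For AND, the optimum is attainable for every $\epsilon>0$ with finitely many calls in expectation.

The same methods realize any fixed finite randomized two-party functionality with statistical error $2^{-\kappa}$ from $O(\log\kappa)$ calls, without amortization. This is optimal for almost every binary symmetric channel.

**Keywords and phrases** OT complexity, distributed differential privacy, noisy channels, secure sampling

## 1 Introduction

A curator who holds bits $x$ and $y$ can release $x\oplus y$ with $\epsilon$-differential privacy by flipping it with probability $1/(1+e^\epsilon)$. No mechanism is more accurate. When the bits belong to two different parties, the flip must be hidden from both, and communication alone cannot achieve this [7]. Goyal, Khurana, Mironov, Pandey and Sahai [6] showed that a protocol with the curator's accuracy is a noisy channel in disguise, and hence implies oblivious transfer.

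The converse is usually treated as routine, since parties with OT can run the curator inside a secure computation. But the curator tosses a coin whose bias is generally irrational. The standard remedy compares $\kappa$ shared random bits with the first $\kappa$ digits of the bias. It spends $\Theta(\kappa)$ OTs and falls short of the optimum by about $2^{-\kappa}$. This suggests a quantitative version of the question in [6]:

> *How many oblivious transfers does it take to approach the curator's accuracy, and can that accuracy be reached at all?*

We show that $O(\log\kappa)$ calls suffice for each fixed $\epsilon$, and that this is optimal for almost every $\epsilon$. Whether the optimum can be reached depends on the arithmetic of $e^\epsilon$. It can for $\epsilon=\ln 2$, and it cannot for $\epsilon=1$.

### 1.1 Our Contribution

Put $\lambda=e^\epsilon$, and let $\alpha=\lambda/(1+\lambda)$ be the optimal accuracy. All our results concern two semi-honest, unbounded parties who agree on their output. The *cost* of a protocol is its expected number of calls to ideal bit OT. Communication and private coins of any real bias are free.

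▶ **Informal Theorem 1.** *For all $\epsilon>0$ and $0<\delta\le1/4$, XOR has an $\epsilon$-DP protocol with accuracy at least $\alpha-\delta$ that always makes $O(\epsilon+\log\log(1/\delta))$ calls. For every fixed rational $\epsilon$, and for almost every $\epsilon$, cost $\Omega(\log\log(1/\delta))$ is necessary as $\delta\to0$, even under $(\epsilon,\delta)$-DP.*

▶ **Informal Theorem 2.** *XOR has an almost surely terminating $\epsilon$-DP protocol with accuracy $\alpha$ if and only if $\lambda$ is algebraic. If $\lambda$ has degree $d$ and height $H$, the least cost is $\Theta(\epsilon+\log(d+\log H))$.*

A rough approximation of the optimum also has unbounded cost at both ends of the range of $\epsilon$.

▶ **Informal Theorem 3.** *For $\epsilon$-DP XOR, half of the optimal advantage over random guessing costs $\Theta(\log\log(1/\epsilon))$ as $\epsilon\to0$. An error probability within a factor $3/2$ of the optimum costs $\Theta(\epsilon)$ as $\epsilon\to\infty$.*

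In secure computation XOR is free while AND needs OT. For optimally accurate differential privacy with rational $\epsilon$, XOR is the harder of the two.

▶ **Informal Theorem 4.** *For every $\epsilon>0$, AND has an $\epsilon$-DP protocol with accuracy $\alpha$ and finite cost.*

The formal statements are Corollaries 9 and 13, Corollary 15, Theorem 14 and Theorem 16, respectively. Section 7 treats other functionalities.

### 1.2 Related Work

Haitner, Mazor, Shaltiel and Silbak [9] strengthened [6] by deriving OT from any XOR protocol whose advantage is noticeable and exceeds a large constant times $\epsilon^2$. Haitner et al. [10] derived OT from accurate inner-product protocols. These results show that OT is needed, without counting calls.

The closest lower bound is due to S. Goyal, Narayanan and Prabhakaran [8]. They show that a perfectly secure noisy coin toss with flip probability $p$ needs $\Omega(\log(1/p))$ OTs, and that this dependence on the magnitude of $p$ is tight. The term $\epsilon$ in Informal Theorem 2 is thus essentially theirs. We give a short proof of it that covers expected cost and non-optimal accuracy. Their bound is a constant for $p\in[1/4,1/2)$, where our other bounds can be arbitrarily large. Entropic bounds such as [15] are also constant for a single noisy bit.

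On the algorithmic side, Dwork et al. [2] studied the joint generation of biased coins for differential privacy. Champion, shelat and Ullman [1] sample a large batch of $D$ coins with error $2^{-\kappa}$ using $O(\log(\kappa+\log D))$ gates per coin. We obtain logarithmic cost for a single coin. For this, the parties must feed the circuit non-uniform randomness. A one-output circuit with $S$ AND gates and free XORs depends on at most $2S+1$ linear forms, so on uniform bits it accepts with probability a multiple of $2^{-2S-1}$. For almost every bias this forces $S=\Omega(\kappa)$.

Arithmetic obstructions to joint coin tossing go back to Yao [16]. Kopp and Wiltshire-Gordon [11] consider a function of independent finite sources whose output is independent of each single source. They show that two sources give exactly the rational biases, and three give exactly the algebraic ones. We use their view of such a coin as a degenerate bilinear form. Our algebraic protocol also follows their outline of realizing the bias as an eigenvalue and then evening out the matrix entries, with rejection sampling in place of the third source. Their classification does not concern approximation error or OT cost.

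### 1.3 Technical Overview

**The protocol.** We want Alice and Bob to pick short random strings that determine a coin, such that the coin has the prescribed bias conditioned on either string. The binary expansion of the bias can be written as a chain of $n$ linear equations with small coefficients and few variables each. Bob supplies an unbiased estimate of the solution. Alice supplies an unbiased estimate of the Lagrange multipliers. The mean of the Lagrangian is then correct as long as *either* estimate is averaged out. Each estimate can have a single nonzero coordinate, so evaluating the Lagrangian takes a few equality tests on $O(\log n)$ bits.

**The lower bound.** Conditioned on the public transcript, $k$ OT calls link the parties through a 0/1 matrix of dimension $2^{O(k)}$. Near-optimal accuracy gives an integer matrix pencil $tM-M^0$ approximate null vectors on both sides at $t=\alpha$. We deduce that an integer polynomial of description length $2^{O(k)}$ nearly vanishes at $\alpha$. Transcendence theory limits how small such a value can be.

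## 2 Preliminaries

**Notation.** Throughout, $\epsilon>0$ and
$$\lambda=e^\epsilon,\qquad \alpha=\frac{\lambda}{1+\lambda},\qquad p=1-\alpha,\qquad \beta=2\alpha-1.$$
We write $\log$ for the binary logarithm. The *height* and *length* of a polynomial are the maximum and the sum of the absolute values of its coefficients. If $\lambda$ is algebraic, with primitive minimal polynomial of degree $d$ and height $H$, put $h(\lambda)=d+\log H\ge2$. Implied constants are absolute unless indicated.

**Protocols.** The parties may sample privately from any discrete distribution, exchange messages, and call 1-out-of-2 bit OT in either direction. The *transcript* records the messages and the occurrence and direction of each call. It determines the next action. A party's *view* consists of its input, its samples, the transcript and its OT outputs.

Protocols halt with probability one. The *cost* is the expected number of calls, maximized over inputs. The *worst-case cost* bounds the number of calls in every execution.

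▶ **Fact 1** ([4, 5]; see [3]). *A circuit with $S$ binary gates can be evaluated on the parties' inputs with at most $2S$ calls, leaving them with XOR shares of its outputs. Given its own input, each party's view is independent of the other's input. Opening an output reveals only that output in addition.*

▶ **Fact 2** (Cijsouw; see [13, Theorem 6]). *For every nonzero algebraic $\epsilon$ there is a constant $c_\epsilon$ such that $|P(e^\epsilon)|\ge\exp(-c_\epsilon N^2(N+\ln\Lambda))$ for every nonzero $P\in\mathbb Z[t]$ of degree at most $N$ and length at most $\Lambda$.*

### 2.1 Noisy Channels

▶ **Definition 3.** A *noise protocol* has no inputs and gives the parties private output bits $O_A,O_B$. Let $E=O_A\oplus O_B$. The *defect at $q$* is the maximum, over the two parties, of
$$\mathbb E\,\big|\Pr[E=0\mid\mathsf{view}]-q\big|.$$
The protocol is *exact for $q$* if this is zero.

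### 2.2 Differential Privacy

▶ **Definition 4.** A protocol is *$(\epsilon,\delta)$-DP* if, for every input $x$, all adjacent $y,y'$ and every set $S$ of Alice's views,
$$\Pr[\mathsf{view}_A(x,y)\in S]\le\lambda\Pr[\mathsf{view}_A(x,y')\in S]+\delta,$$
and symmetrically for Bob. It is *$\epsilon$-DP* if $\delta=0$. Both parties output the same bit $z$. The *accuracy* for a Boolean function $F$ is $\min_{x,y}\Pr[z=F(x,y)]$.

The next lemma is a quantitative form of the correspondence found in [6].

▶ **Lemma 5.**

1. *A noise protocol that is exact for $q\in[1/2,\alpha]$ gives an $\epsilon$-DP protocol for XOR with accuracy $q$ and no further calls.*
2. *Run a protocol for XOR on uniform inputs, and set $O_A=x$ and $O_B=y\oplus z$. If it is $\epsilon$-DP, then $\Pr[E=0\mid\mathsf{view}]\in[p,\alpha]$ for every view of either party. If it is $(\epsilon,\delta)$-DP with accuracy at least $\alpha-\delta$, then its defect at $\alpha$ is at most $2\delta$.*

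**Proof.** (1) The parties announce $x\oplus O_A$ and $y\oplus O_B$, and output the XOR. Each learns the other's input masked by $E$, which is independent of its earlier view.

(2) A view $w$ of Alice determines $x$ and $z$. We have
$$\pi_e(w):=\Pr[w,E=e]=\tfrac14\Pr[\mathsf{view}_A(x,x\oplus z\oplus e)=w],$$
which gives the first assertion.

Her defect is $\sum_w|s(w)|$, where $s=p(\lambda\pi_1-\pi_0)$. Accuracy gives $\sum_ws(w)=\alpha-\Pr[E=0]\le\delta$. For each of the four values of $(x,z)$, privacy bounds the negative terms by $p\delta/4$ in total. Hence $\sum_w|s(w)|\le\delta+2p\delta\le2\delta$. The argument for Bob is the same. ◀

## 3 Noisy Channels Reduce to Few Oblivious Transfers

▶ **Theorem 6.**

1. *If $q\in(0,1)$ is rational with denominator below $2^n$, there is an exact noise protocol for $q$ with worst-case cost $O\big(\log n+\log\frac1{\min(q,1-q)}\big)$.*
2. *If $\lambda$ is algebraic, there is an exact noise protocol for $\alpha$ with cost $O(\epsilon+\log h(\lambda))$.*

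**Proof.** Part 2 needs a coin whose bias is looked up in a table at a secret index, so we work with tables from the start. The index $s$ ranges over $\ell$ values, encoded by $O(\log 2\ell)$ bits. Part 1 uses only $\ell=1$.

▶ **Claim 7.** *Let $t_s=a_s/b$, with integers $0\le a_s\le b$ and $2^{n-1}\le b<2^n$. Let $W$ be the least power of two with $W\ge\max(\ell n,2)$. There are independent random strings $A,B$ and an integer function $\Phi(s,A,B)$, computed by a circuit of size $O(\log W)$, such that $|\Phi|\le4W^2$ and, for every $s$,*
$$\mathbb E[\Phi\mid A]=\mathbb E[\Phi\mid B]=t_s.$$

**Proof.** Write $a_s=\sum_{j=1}^na_{s,j}2^{n-j}$ and $b=\sum_{j=1}^nb_j2^{n-j}$ in binary. Define
$$r_{s,j}=\sum_{i=j+1}^n2^{j-i}(a_{s,i}-b_it_s)\quad(0\le j\le n),\qquad \xi_{s,j}=\frac{2^{n-j}}b\quad(1\le j\le n).$$
These numbers lie in $[-1,1]$. They satisfy $r_{s,0}=r_{s,n}=0$ and
$$a_{s,j}-b_jt_s+r_{s,j}-2r_{s,j-1}=0.\tag{1}$$

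To *sparsify* a vector $v\in[-1,1]^W$, choose a uniform coordinate $i$ and a random sign with mean $v_i$. Put $W$ times that sign in coordinate $i$, and zero elsewhere. The result $\hat v$ has mean $v$.

Alice sparsifies the vector of all $\xi_{s,j}$. Bob sparsifies the vector of all $t_s$ and all $r_{s,j}$ with $0<j<n$. Both vectors are first padded with zeros to length $W$. With $\hat r_{s,0}=\hat r_{s,n}=0$, set
$$\Phi=\hat t_s+\sum_{j=1}^n\hat\xi_{s,j}\big(a_{s,j}-b_j\hat t_s+\hat r_{s,j}-2\hat r_{s,j-1}\big).$$
This has the form of a doubly robust estimator in statistics [14].

Averaging over Bob's choice makes every bracket vanish by (1), and leaves $t_s$. Averaging over Alice's choice makes the $\hat r$ terms telescope to zero, and leaves $\hat t_s+(a_s-b\hat t_s)/b=t_s$. Each sparsified vector has one nonzero entry, so $|\Phi|\le W+W(1+2W)\le4W^2$.

It remains to bound the circuit size. The string $A$ lists Alice's coordinate $(s_A,j)$, the number $j-1$, her sign, and the digits $a_{s_A,j}$ and $b_j$. The string $B$ lists Bob's coordinate $(s_B,i)$ and his sign, where $i=0$ stands for $t_{s_B}$. A flag marks padding coordinates. Then $\Phi$ is determined by the signs, digits and flags together with the five tests
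$$s=s_A,\quad s=s_B,\quad i=0,\quad i=j,\quad i=j-1.$$
Each test takes $O(\log W)$ gates, and each bit of $\Phi$ takes $O(1)$ more. ◀

▶ **Claim 8.** *Let $q_1,\dots,q_\ell$ be rationals with a common denominator below $2^n$. Suppose that $q\in(0,1)$ and the integer $m$ satisfy*
$$|q_s-q|\le2^{-m}\ \text{ for all }s,\qquad 2^m\min(q,1-q)\ge600(\ell n)^2.$$
*Then there are independent random strings $A,B$ and a circuit $\mathsf{Coin}(s,A,B)$ of size $O(m)$ such that, for every $s$,*
$$\Pr[\mathsf{Coin}=1\mid A]=\Pr[\mathsf{Coin}=1\mid B]=q_s.$$

**Proof.** Put $u=\lfloor2^mq\rfloor-1$ and $t_s=(2^mq_s-u)/4\in[0,1]$. These numbers have a common denominator below $2^{n+2}$, so Claim 7 applies with $W\le6\ell n$. Then $4|\Phi|\le576(\ell n)^2$, and therefore $0\le u+4\Phi\le2^m$.

Append uniform $m$-bit strings $U_A$ and $U_B$ to $A$ and $B$. Output 1 if $U_A\oplus U_B$, read as an integer, is less than $u+4\Phi$. Given either party's string, this has probability $(u+4t_s)/2^m=q_s$. ◀

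**Rational biases.** Apply Claim 8 with $\ell=1$, $q_1=q$ and the least admissible $m$. Using Fact 1, the parties compute shares $O_A,O_B$ of $1-\mathsf{Coin}$. Conditioned on either view, $E=0$ with probability $q$. This proves Part 1.

**Algebraic biases.** Let $R$ be the primitive minimal polynomial of $\lambda$, with its sign chosen so that $D=R'(\lambda)>0$. Write $h=h(\lambda)$. Every complex root of $R$ has modulus at most $1+H\le2^h$, so $|R'|\le2^{O(h^2)}$ at every root. The resultant of $R$ and $R'$ is a nonzero integer. It is the product of these $d$ values and the $(d-1)$st power of the leading coefficient. Hence
$$2^{-O(h^3)}\le D\le2^{O(h^2)}.$$

Put $v(t)=(1,t,\dots,t^{d-1})^{\mathsf T}$ and $v=v(\lambda)$. Define the Bézout matrices $S_0,S_1$ by
$$v(s)^{\mathsf T}S_0v(t)=\frac{tR(s)-sR(t)}{s-t},\qquad v(s)^{\mathsf T}S_1v(t)=\frac{R(s)-R(t)}{s-t}.$$
They are symmetric integer matrices with entries bounded by $H$. Substituting $t=\lambda$ gives
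$$S_0v=\lambda S_1v,\qquad v^{\mathsf T}S_1v=D.\tag{2}$$

Let $T=\lceil Ch^3\rceil$ for a large absolute constant $C$. Define a random integer vector by $X_i=\lfloor2^Tv_i+\theta\rfloor$, using a single uniform $\theta\in[0,1)$. It takes at most $d+1$ values and has mean $2^Tv$. Let $Y$ be an independent copy.

Choose the integer $\nu$ so that $q^{(0)}:=4^T\lambda D/2^\nu$ lies in $(1/4,1/2]$. Then $\nu=\Theta(T)$. Put $q^{(1)}=q^{(0)}/\lambda$. By (2) and the bounds on $D$, for $e\in\{0,1\}$,
$$q_e(X,Y):=2^{-\nu}X^{\mathsf T}S_eY\quad\text{satisfies}\quad|q_e(X,Y)-q^{(e)}|\le2^{-T+O(h^3)}.$$

Take $\ell=(d+1)^2$, $n=\nu+1$ and $m=\lceil\log(2400\lambda(\ell n)^2)\rceil$. Since $m=O(h+\log T)$, the last error is at most $2^{-m}$ once $C$ is large. With $C$ fixed, $m=O(\epsilon+\log h)$. Claim 8 now gives circuits $\mathsf{Coin}_0,\mathsf{Coin}_1$ for the two tables, indexed by the positions of $X$ and $Y$ in their list of possible values.

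The protocol repeats the following trial with fresh randomness until it succeeds.

1. Alice samples $X$, a uniform bit $O_A$, and her strings for both coins. Bob samples $Y$, a uniform bit $O_B$, and his strings.
2. They securely evaluate and open the single bit $\mathsf{Coin}_{O_A\oplus O_B}$ at index $(X,Y)$.
3. If this bit is 1, they stop with private outputs $O_A,O_B$.

Conditioned on all of Alice's samples, a trial succeeds with $E=e$ with probability
$$\tfrac12\,\mathbb E_Y\,q_e(X,Y)=2^{T-\nu-1}X^{\mathsf T}S_ev.$$
By (2), the values for $e=0$ and $e=1$ have ratio exactly $\lambda$. The trials are independent, so Fact 1 gives $\Pr[E=0\mid\mathsf{view}_A]=\alpha$. The matrices are symmetric, so the same holds for Bob.

A trial makes $O(m)$ calls and succeeds with probability at least $\frac12(\frac14-2^{-m})\ge\frac19$. This proves Part 2. ◀

Let $n=\lceil\log(1/\delta)\rceil$ and $q=\lfloor2^n\alpha\rfloor/2^n$. Then $1/2\le q\le\alpha$ and $1-q\ge e^{-\epsilon}/2$. Theorem 6 and Lemma 5 give:

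▶ **Corollary 9.** *For all $\epsilon>0$ and $0<\delta\le1/4$, XOR has an $\epsilon$-DP protocol with accuracy at least $\alpha-\delta$ and worst-case cost $O(\epsilon+\log\log(1/\delta))$.*

## 4 Few Oblivious Transfers Force a Nearly Algebraic Noise Rate

▶ **Theorem 10.** *Suppose that a noise protocol has defect at most $\delta$ at $q\in(0,1)$.*

1. *If its cost is at most $K$, put $N=2\cdot4^{\lfloor2K\rfloor}$. Some nonzero $Q\in\mathbb Z[t]$ of degree at most $N$ and length at most $(2N)^N$ satisfies*
$$|Q(q)|\le240N^{N+4}\sqrt\delta.$$
2. *If $\delta=0$, then $q$ is algebraic, even if the cost is infinite.*

**Proof.** Fix a complete transcript $\tau$ with $k(\tau)$ calls. A party's *record* consists of its output bit and two bits for each call: its two inputs as sender, or its choice and received bit as receiver. There are $2\cdot4^{k(\tau)}$ records.

Let $M_\tau(i,j)$ be 1 if Alice's record $i$ and Bob's record $j$ are consistent with the OT functionality, and 0 otherwise. Let $M^0_\tau$ keep only the entries where the two output bits agree.

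▶ **Claim 11.** *There are nonnegative vectors $f_\tau,g_\tau$ with $\Pr[\tau,i,j]=f_\tau(i)M_\tau(i,j)g_\tau(j)$. Moreover, if $w_\tau=\|f_\tau\|_1\|g_\tau\|_1$ and $N=2\cdot4^k$, then*
$$\sum_{\tau:\,k(\tau)\le k}w_\tau\le2N^2.$$

**Proof.** Define the parties' behaviour arbitrarily on histories that never occur. Run Alice alone, feeding her Bob's messages from $\tau$ and the OT outputs from $i$. Let $f_\tau(i)$ be the probability that she behaves as $\tau$ and $i$ prescribe. Define $g_\tau(j)$ likewise. An execution produces $(\tau,i,j)$ exactly when both of these independent events occur and the records are consistent.

Now fix any two records $i,j$ for $k'$ calls, consistent or not. The parties' coins and the OT outputs listed in $i,j$ determine at most one transcript. Hence $\sum_{\tau:k(\tau)=k'}f_\tau(i)g_\tau(j)\le1$. Summing over $i,j$ and $k'\le k$ gives at most $\sum_{k'\le k}4\cdot16^{k'}\le2N^2$. ◀

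▶ **Claim 12.** *Let $M^0\le M$ be 0/1 matrices with at most $N$ rows and columns, and put $L(t)=tM-M^0$. Let $f,g\ge0$ have $\ell_1$-norm at most 1, with $\mu=f^{\mathsf T}Mg>0$. Suppose that all entries of $L(q)g$ and $f^{\mathsf T}L(q)$ have absolute value at most $\eta$. Then some nonzero $Q\in\mathbb Z[t]$ of degree at most $N$ and length at most $(2N)^N$ satisfies $|Q(q)|\le3\eta N^{N+1}/\mu$.*

**Proof.** Let $r\ge1$ be the rank of $L(t)$ over $\mathbb Q(t)$. Choose a nonsingular $r\times r$ submatrix, and let $Q$ be its determinant. It has degree at most $r$ and length at most $r!\,2^r$. We may assume that $Q(q)\ne0$.

Let $G(t)$ be the inverse of this submatrix, padded with zeros to the shape of $L^{\mathsf T}$. Since $L$ has rank $r$, we have $L=LGL$ identically in $t$. Differentiating, and using $L'=M$ and $G'=-GMG$, gives
$$M=MGL+LGM-LGMGL.$$

Let $\gamma$ be the sum of the absolute values of the entries of $G(q)$. Evaluate the identity at $q$, and multiply by $f^{\mathsf T}$ on the left and $g$ on the right. This gives $\mu\le2\eta\gamma+(\eta\gamma)^2$. As $\mu\le1$, it follows that $\eta\gamma\ge\mu/3$.

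The entries of $L(q)$ lie in $[-1,1]$, so Cramer's rule gives $\gamma\le r^2(r-1)!/|Q(q)|\le N^{N+1}/|Q(q)|$. The claim follows. ◀

**Choosing a transcript.** Put $\mu_\tau=\Pr[\tau]$, $L_\tau=qM_\tau-M^0_\tau$ and
$$s_\tau=\sum_if_\tau(i)\,|(L_\tau g_\tau)(i)|+\sum_jg_\tau(j)\,|(f_\tau^{\mathsf T}L_\tau)(j)|.$$
We have $f_\tau(i)(L_\tau g_\tau)(i)=q\Pr[\tau,i]-\Pr[\tau,i,E=0]$, and $(\tau,i)$ is a function of Alice's view. The same holds for Bob. Thus $\sum_\tau s_\tau\le2\delta$.

Suppose first that $\delta=0$, and take any $\tau$ with $\mu_\tau>0$. Normalize $f_\tau,g_\tau$ and restrict to their supports. Claim 12 applies with $\eta=0$ and gives $Q(q)=0$. This proves Part 2. If the cost is at most $K$, we can choose $k(\tau)\le K$, which proves Part 1 for $\delta=0$.

Now let $\theta=\sqrt\delta>0$. We may assume that $\theta\le1/(32N^3)$, since otherwise $Q=1$ works. Transcripts with at most $2K$ calls have total probability at least $1/2$. Summing over them and using Claim 11,
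$$\sum\Big(\frac{w_\tau}{8N^2}+\frac{s_\tau}{8\delta}\Big)\le\frac12\le\sum\mu_\tau.$$
So one of them has $\mu_\tau>0$, $w_\tau\le8N^2\mu_\tau$ and $s_\tau\le8\delta\mu_\tau$. Fix it, drop the subscript, and rescale $f,g$ to have $\ell_1$-norm 1. After rescaling, $f^{\mathsf T}Mg\ge1/(8N^2)$ and $s\le8\delta$.

Delete the rows with $f(i)\le\theta$ and the columns with $g(j)\le\theta$. A surviving row had $|(Lg)(i)|\le8\delta/\theta=8\theta$, and the deletion changes this by at most $N\theta$. The same holds for columns. Also, $f^{\mathsf T}Mg$ falls by at most $2N\theta\le1/(16N^2)$. Claim 12 therefore applies with $\eta=5N\theta$ and $\mu\ge1/(16N^2)$, which gives the stated bound. ◀

▶ **Corollary 13.** *For every algebraic $\epsilon>0$, and for Lebesgue-almost every $\epsilon>0$, there is a constant $C_\epsilon$ with the following property. For $0<\delta\le1/4$, every noise protocol with defect at most $2\delta$ at $\alpha$ has cost at least*
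$$\tfrac1{16}\log\log(1/\delta)-C_\epsilon.$$
*So does every $(\epsilon,\delta)$-DP protocol for XOR with accuracy at least $\alpha-\delta$.*

**Proof.** By Lemma 5 it suffices to treat noise protocols. We show that every nonzero integer polynomial $Q$ of degree at most $N$ and length at most $(2N)^N$ satisfies $|Q(\alpha)|\ge2^{-O_\epsilon(N^4)}$. Theorem 10 then gives $\log(1/\delta)=O_\epsilon(N^4)$, and the bound follows from $\log N\le4K+1$.

For algebraic $\epsilon$, put
$$P(t)=(1+t)^NQ\big(t/(1+t)\big).\tag{3}$$
This is a nonzero integer polynomial of degree at most $N$ and length at most $(4N)^N$. Since $P(\lambda)=(1+\lambda)^NQ(\alpha)$, Fact 2 gives the estimate.

For almost every $\epsilon$ we count polynomials. If $|Q(\alpha)|\le2^{-N^4}$, then $\alpha$ is within $2^{-N^3}$ of a complex root of $Q$. There are $2^{O(N^2\log N)}$ choices of $Q$, so such $\alpha$ have measure at most $2^{-N^3+O(N^2\log N)}$. By the Borel–Cantelli lemma, almost every $\alpha$ lies in only finitely many of these sets. Almost every $\alpha$ is also transcendental, so the finitely many exceptional polynomials affect only the constant. Finally, $\epsilon\mapsto\alpha$ is a diffeomorphism and preserves null sets. ◀

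## 5 Small and Large Privacy Parameters Require Many Oblivious Transfers

▶ **Theorem 14.** *There are absolute constants $c,C>0$ such that every $\epsilon$-DP protocol for XOR with cost $K$ satisfies the following.*

1. *If $\beta\le1/4$ and the accuracy is at least $1/2+\beta/4$, then $K\ge c\log\log(1/\beta)-C$.*
2. *If the accuracy is at least $1-3p/2$, then $K\ge c\epsilon-C$.*
3. *If the accuracy is $\alpha$, then $K\ge1$.*

Since $\beta=\tanh(\epsilon/2)$, Corollary 9 with $\delta=\beta/4$ matches Part 1 as $\epsilon\to0$. With $\delta=p/2$, it matches Part 2 as $\epsilon\to\infty$.

**Proof.** Pass to the noise protocol of Lemma 5 and use Claim 11. Consider only transcripts of positive probability, and restrict each matrix to the supports of $f_\tau$ and $g_\tau$. Conditioned on any row or column, $E=1$ has probability in $[p,\alpha]$.

Put $N=2\cdot4^{\lfloor4K\rfloor}$, and call $\tau$ *short* if $k(\tau)\le4K$. Short transcripts have total probability at least $3/4$.

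**Part 1.** Obtain $\tilde f,\tilde g$ from $f_\tau,g_\tau$ by negating the entries whose output bit is 1, and write $M=M_\tau$. The transcript contributes $\tilde f^{\mathsf T}M\tilde g$ to $\mathbb E(-1)^E$. Privacy gives the entrywise bounds
$$|M\tilde g|\le\beta Mg_\tau,\qquad|\tilde f^{\mathsf T}M|\le\beta f_\tau^{\mathsf T}M.\tag{4}$$
In particular, the contribution is at most $\beta\mu_\tau$.

For short $\tau$, write $M=MGM$, where $G$ is the padded inverse of a largest nonsingular submatrix. Its determinant is a nonzero integer, so the absolute values of the entries of $G$ sum to at most $N^{N+1}$. By (4), the contribution is at most $\beta^2N^{N+1}w_\tau$. Summing over all transcripts,
$$\beta/2\le\mathbb E(-1)^E\le2N^{N+3}\beta^2+\beta/4.$$
Thus $1/\beta\le8N^{N+3}$, which gives Part 1.

**Part 2.** Put $\theta=\sqrt{2p}$ and $e_\tau=\Pr[\tau,E=1]$. Always $e_\tau\ge p\mu_\tau$. For short $\tau$ we claim that
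$$e_\tau\ge2p(\mu_\tau-N\theta w_\tau).$$

By homogeneity we may take $\|f_\tau\|_1=\|g_\tau\|_1=1$, and then we may assume $e_\tau<2p$. Call a row or column *heavy* if its entry in $f_\tau$ or $g_\tau$ exceeds $\theta$. No consistent cell with $E=1$ lies in both a heavy row and a heavy column, since its mass would exceed $2p$.

The heavy rows have mass at least $\mu_\tau-N\theta$, and at least a $p$ fraction of it has $E=1$. The same holds for the heavy columns. These two sets of errors are disjoint, which proves the claim.

Summing over all transcripts gives $3p/2\ge p(7/4-4N^3\theta)$. Hence $N^6\ge1/(512p)\ge e^\epsilon/512$, which gives Part 2.

**Part 3.** If $k(\tau)=0$, then $M$ is all ones. By (4), the contribution of $\tau$ is at most $\beta^2\mu_\tau<\beta\mu_\tau$. Accuracy $\alpha$ requires every transcript to contribute $\beta\mu_\tau$, so every transcript contains a call. ◀

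▶ **Corollary 15.** *XOR has an $\epsilon$-DP protocol with accuracy $\alpha$ if and only if $\lambda$ is algebraic. In that case the infimum of the cost is $\Theta(\epsilon+\log h(\lambda))$. For rational $\lambda$, the same holds for worst-case cost.*

**Proof.** Theorem 6 and Lemma 5 give the protocols. For rational $\lambda$, use Part 1 of that theorem, noting that $\alpha$ has denominator at most $2H$.

Conversely, an optimally accurate protocol has defect zero, so $\lambda$ is algebraic by Theorem 10. If its cost is $K$, that theorem and (3) give $P(\lambda)=0$ with $N\le2\cdot16^K$. The minimal polynomial of $\lambda$ divides $P$. An integer factor of a polynomial of degree at most $N$ and length $\Lambda$ has height at most $2^N\Lambda$ [12]. Thus $h(\lambda)=O(N\log N)$, and $K\ge\Omega(\log h(\lambda))-O(1)$.

Together with Parts 2 and 3 of Theorem 14, this gives $K=\Omega(\epsilon+\log h(\lambda))$. ◀

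## 6 Optimally Accurate AND Reduces to Oblivious Transfer

▶ **Theorem 16.** *For every $\epsilon>0$, AND has an $\epsilon$-DP protocol with accuracy $\alpha$ and finite cost.*

**Proof.** When the AND is 0, some party knows this from its own input and can supply an irrational bias itself. We have it do so in small, finely rounded steps.

Choose an integer $m_0$ with $\lambda^22^{-m_0}\le\min(\epsilon,1)/2$, and put $m_j=m_0+j$. The parties maintain a public number $R\in[1/\lambda,\lambda]$, initially 1. Round $j=1,2,\dots$ runs as follows.

1. Set $t=\min(\lambda-R,\,R-1/\lambda)/R$.
2. Each party privately rounds $t$ at random to a neighbouring multiple of $2^{-m_j}$, preserving its mean. Call the results $t_A,t_B$.
3. They securely sample and open a sign $\sigma$. Its mean is $0$ if $x=y=1$, is $t_A$ if $(x,y)=(0,1)$, and is $t_B$ if $y=0$.
4. Replace $R$ by $R(1+\sigma t)$. Stop with output 1 if $R=1/\lambda$, and with output 0 if $R=\lambda$.

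Note that $1-t\ge1/(\lambda R)\ge\lambda^{-2}$, so $t_A,t_B\in[0,1]$. Step 3 compares the XOR of two private uniform $(m_j+1)$-bit strings with a threshold. By Fact 1, it takes $O(m_j)$ calls.

**Cost.** On input $(1,1)$, a sequence of $j$ signs has probability $2^{-j}$. On any other input it has probability $2^{-j}R$, where $R\le\lambda$ is the value it leads to. In each round at least one of the two signs stops the protocol. So, on every input, round $j$ is reached with probability at most $\lambda2^{1-j}$. The cost is at most $\sum_j\lambda2^{1-j}O(m_j)<\infty$.

**Accuracy.** Let $\pi$ be the probability of output 1 on input $(1,1)$. On any other input, the outputs 1 and 0 have probabilities $\pi/\lambda$ and $(1-\pi)\lambda$. These sum to 1. Hence $\pi=\alpha$ and $(1-\pi)\lambda=\alpha$.

**Privacy.** By Fact 1, we need only consider a party's own samples and the opened signs. Their probability depends on the other party's input only through $\prod_j(1+\sigma_j\rho_j)$. Here $\rho_j$ is the mean of $\sigma_j$ given the earlier signs and the party's samples so far. There are three cases.

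- *The party's input is 1.* Then $\rho_j$ is $0$ or $t$, according to the other input. The likelihood ratio is the final $R\in\{\lambda,1/\lambda\}$.
- *Bob's input is 0.* Then $\rho_j=t_B$ for both values of $x$, and the ratio is 1.
- *Alice's input is 0.* Then $\rho_j$ is $t_A$ or $t$. The ratio in round $j$ differs from 1 by at most $2^{-m_j}/(1-t)\le\lambda^22^{-m_j}\le1/4$. The natural logarithm of the total ratio therefore has absolute value at most $2\lambda^2\sum_j2^{-m_j}\le\epsilon$. ◀

## 7 Conclusion and Open Problems

### 7.1 Extension to Other Functionalities

For any fixed Boolean function $F$, the parties can compute shares of $F(x,y)$ with $O_F(1)$ calls, add the outputs of a noise protocol, and open the result. Our upper bounds for XOR therefore hold for $F$ with this additive term. If $F$ has an XOR embedded on adjacent inputs, as in [6], restricting to those four inputs also transfers all our lower bounds.

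The results apply outside differential privacy as well.

▶ **Corollary 17.** *Every two-party randomized functionality $\mathcal F$ with finite input and output sets, and arbitrary real probabilities, has a semi-honest protocol with statistical error $2^{-\kappa}$ and worst-case cost $O_{\mathcal F}(\log\kappa)$, for $\kappa\ge2$. For almost every $p\in(0,1/2)$, the binary symmetric channel with flip probability $p$ requires cost $\Omega(\log\kappa)$ as $\kappa\to\infty$.*

**Proof.** The functionality is a fixed circuit applied to the inputs and to finitely many independent coins with biases in $(0,1)$. Round each bias to $\kappa+O_{\mathcal F}(1)$ bits, and generate shares of the coins by independent runs of Theorem 6(1). The coins are jointly independent of either party's view. Evaluate the circuit by Fact 1 and open each output to its owner. This realizes the rounded functionality perfectly.

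For the lower bound, run a protocol for the channel on a uniform input. For either party, $(\mathsf{view},E)$ is $2^{-\kappa}$-close to a pair in which $E$ is an independent bit of mean $p$. The defect at $1-p$ is thus at most $2\cdot2^{-\kappa}$, and Corollary 13 applies. ◀

### 7.2 Open Problems

**Which functions behave like AND?** For transcendental $e^\epsilon$, an XOR embedded on adjacent inputs rules out optimal accuracy. We do not know which of the remaining Boolean functions admit it. We also do not know whether AND can approach the optimum with bounded worst-case cost.

**Sharper and stronger protocols.** Our bounds leave the constant in front of $\log\log(1/\delta)$ undetermined. It would also be useful to reach the same cost against malicious parties, or with more than two parties of whom all but one may collude.
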